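\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\Til}{\mathsf{Til}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\up}{{\uparrow}}
\newcommand{\deq}{\triangleq}
\newcommand{\defn}[1]{\textbf{#1}}

\title{On least fixed point reductions for partial order semantics of
unbounded concurrency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Concurrent systems often create an unbounded number of threads, which may
create further threads. In the partial order model of Concurrent Kleene Algebra
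with the exchange law, such systems are described by a concurrent Kleene star.
Horn and Kroening showed that refinement in this model is decidable when both
sides consist of the same star applied to a finitely generated program. Later
decision procedures allow nested sequential stars but exclude the concurrent
star. This paper shows that it is decidable whether a term $e$ refines a term
$f$, provided that $e$ has no sequential star and at least one of the two terms
has no nested concurrent stars. The other term may nest concurrent stars to any
depth. We also show that dropping either hypothesis makes the problem
undecidable. As a consequence, we determine for all bounds on the nesting
depths of the two stars, on each of the two sides, whether refinement is
decidable.
\end{abstract}

\section{Introduction}

Many concurrent systems create threads on demand: a server forks a handler for
each request, and a handler may fork any number of workers. Symbolic techniques
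based on partial orders treat finitely many events at a time. It is therefore
useful to know when a question about unboundedly many threads can be reduced to
a finite computation. This paper studies that question for program refinement.

Our setting is \emph{Concurrent Kleene Algebra} (CKA)~\cite{HMSW}, in which
sequential composition ($;$) and concurrent composition ($\parallel$) are
linked by the exchange law. Each composition has a least fixed point operator.
The \emph{sequential star} $(-)^;$ describes loops, and the \emph{concurrent
star} $(-)^\parallel$ describes unbounded thread creation. In the partial order
model, which goes back to Pratt~\cite{Pratt} and Gischer~\cite{Gischer}, a
program is a set of labelled partial orders that is closed under adding order.
Refinement is set inclusion.

Horn and Kroening~\cite[Theorem~2]{HK} proved a least fixed point reduction for
this model. Let ${\Join}$ be one of the two compositions, and let $\cX$ and
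$\cY$ be \emph{elementary}, i.e.\ generated by finitely many finite partial
orders, where those of $\cY$ are nonempty. Then
$\cX^{\Join}\subseteq\cY^{\Join}$ can be decided by unrolling $\cY$ at most
$\lfloor \ell_\cX/\ell_\cY\rfloor$ times, where $\ell_\cX$ is the largest size
of a member of $\cX$ and $\ell_\cY$ is the smallest size of a member of $\cY$.
This argument needs a bound on the size of the members of $\cX$. It already
fails for $\cX=a;b^\parallel$, one handler with arbitrarily many workers.

Later work has removed the restrictions on the sequential star. Brunet, Pous
and Struth~\cite{BPS} proved that refinement is \textsc{ExpSpace}-complete for
terms built from letters without the concurrent star. The CKA axioms are
complete for the same terms~\cite{LS17,KBSZ}. Mulder, Pous and
Wagemaker~\cite{MPW} have recently noted that it is unclear how to extend the
underlying treatment of the exchange law to unbounded parallelism. With both
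stars, decidability is known in the absence of the exchange law~\cite{LS14}. In
its presence some restriction is unavoidable. The totally ordered members of a
program form a language defined with shuffle and iterated shuffle, and
universality and equivalence of such languages are
undecidable~\cite{Iwama,Hirshfeld}.

These results leave open how much unbounded concurrency a decision procedure
can handle together with the exchange law. We answer this in terms of the
nesting of stars (Table~\ref{table}). Write $\sem{e}$ for the program denoted
by a term $e$, whose constants may be arbitrary finite labelled partial orders.
We make three contributions:
\begin{enumerate}
\item We reduce $\sem e\subseteq\sem f$ to Presburger arithmetic when $e$ has
no sequential star and no nested concurrent stars, and \emph{$f$ is arbitrary}
(Theorem~\ref{thm:flat}). This already contains the decidability result
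of~\cite{HK} (Corollary~\ref{cor:HK}).
\item Our main result is that $\sem e\subseteq\sem f$ is decidable when $e$ has
no sequential star but \emph{nests concurrent stars to any depth}, and $f$ has
no nested concurrent stars (Theorem~\ref{thm:nested}). Here the numbers of
events in counterexamples need not be definable in Presburger arithmetic
(Example~\ref{ex:product}).
\item We show that these two fragments, together with the one where $f$ has no
concurrent star, \emph{exhaust the decidable cases} that can be described by
bounds on star nesting (Theorem~\ref{thm:classification}). In particular,
refinement is undecidable without any sequential star once both sides nest
concurrent stars to depth two.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Decidability of $\sem e\subseteq\sem f$. The first column is
essentially due to~\cite{BPS}.}
\label{table}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lccc@{}}
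\toprule
& \multicolumn{3}{c}{Concurrent stars allowed in $f$}\\
Stars allowed in $e$ & none & unnested & nested\\
\midrule
unnested concurrent & decidable & decidable (Thm.~\ref{thm:flat})
  & decidable (Thm.~\ref{thm:flat})\\
nested concurrent & decidable & decidable (Thm.~\ref{thm:nested})
  & undecidable\\
sequential & decidable & undecidable & undecidable\\
\bottomrule
\end{tabular}
\end{table}

The proof of Theorem~\ref{thm:nested} borrows two ideas. One is that an integer
matrix has finitely many \emph{atomic fibers}, which is due to Adams et
al.~\cite{AHLM} and, in the form we need, to Maclagan~\cite{Maclagan}. The
brick decomposition of Cslovjecsek et al.~\cite{CKLPP} is a quantitative
relative. The other is to test a pumping condition and decompose the problem
when the test fails, as in reachability algorithms for vector addition
systems~\cite{Kosaraju,LerouxSchmitz}.

We begin with the necessary partial-string theory
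(Section~\ref{sec:theory}). We then treat unnested (Section~\ref{sec:flat}) and
nested (Section~\ref{sec:nested}) concurrent stars on the left-hand side, and
finish with the classification (Section~\ref{sec:limits}).

\section{Partial-string theory}
\label{sec:theory}

This section recalls the model of~\cite{HK} and fixes a syntax for programs.
Throughout, $\Gamma$ is a finite alphabet, which is part of the input of each
decision problem, and $\N$ is the set of non-negative integers.

\begin{definition}[Partial string]
A \defn{partial string} $x$ is a finite set $E_x$ of \defn{events} with a
partial order $\preceq_x$ and a labelling $E_x\to\Gamma$. We identify
isomorphic partial strings. We write $\bot$ for the empty partial string, and
$x|U$ for the restriction of $x$ to $U\subseteq E_x$. The \defn{concurrent
composition} $x\parallel y$ is the disjoint union of $x$ and $y$. The
\defn{sequential composition} $x;y$ additionally puts all events of $x$ before
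all events of $y$.
\end{definition}

A letter stands for a partial string with one event, and a \defn{string} is a
totally ordered partial string. For a list $\bq=(q_1,\dots,q_n)$ of partial
strings and $v\in\N^n$, we write $\bq^v$ for the concurrent composition of
$v_j$ copies of $q_j$ for all $j$.

\begin{definition}[Partial string refinement]
We write $x\sqsubseteq y$ if there is a monotonic, label-preserving bijection
from $y$ to $x$.
\end{definition}

When $x\sqsubseteq y$, we usually take this bijection to be the identity, so
that $E_x=E_y$ and ${\preceq_y}\subseteq{\preceq_x}$. Both compositions are
monotonic with respect to $\sqsubseteq$, and they satisfy the \defn{exchange
law} $(x\parallel x');(y\parallel y')\sqsubseteq(x;y)\parallel(x';y')$.

\begin{definition}[Context]
A \defn{context} $K$ is an expression built with $;$ and $\parallel$ from
partial strings and $m\ge0$ holes, each of which occurs once. The result of
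filling the holes is written $K[x_1,\dots,x_m]$, or $K[x_i]_i$ for short.
\end{definition}

\begin{proposition}[Local replacement]
\label{prop:local}
If $K[x]\sqsubseteq y$ by the identity, then $x\sqsubseteq y|E_x$ and
$K[y|E_x]\sqsubseteq y$ by the identity.
\end{proposition}
\begin{proof}
The first claim follows by restriction. The orders of $K[x]$ and $K[y|E_x]$
differ only on pairs of events in $E_x$, where the latter agrees with $y$. \qed
\end{proof}

\begin{definition}[Term]
\defn{Terms} are given by
$e::=p\mid e\cup e\mid e;e\mid e\parallel e\mid e^;\mid e^\parallel$, where $p$
is any partial string. For ${\Join}\in\{;,\parallel\}$, the set $\cG(e)$ of
\defn{generators} is defined by
\begin{align*}
\cG(p)&\deq\{p\}, \qquad\qquad \cG(e\cup f)\deq\cG(e)\cup\cG(f),\\
\cG(e\Join f)&\deq\{x\Join y\mid x\in\cG(e),\ y\in\cG(f)\},\\
\cG(e^{\Join})&\deq\{x_1\Join\dots\Join x_n\mid n\ge0,\ x_1,\dots,x_n\in\cG(e)\}.
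\end{align*}
The \defn{program} denoted by $e$ is
$\sem e\deq\{x\mid x\sqsubseteq y\text{ for some }y\in\cG(e)\}$.
\end{definition}

By monotonicity, this agrees with the semantics in~\cite{HK}. The terms without
stars denote exactly the elementary programs. We omit the empty program, which
can be eliminated from any term that denotes a nonempty one. Clearly
$\sem e\subseteq\sem f$ if and only if $\cG(e)\subseteq\sem f$, and we call a
member of $\cG(e)\setminus\sem f$ a \defn{counterexample}.

Membership in a program can be described by splitting events. We have
$x\in\sem{f\parallel g}$ if and only if $E_x$ is a disjoint union of sets $U$
and $U'$ with $x|U\in\sem f$ and $x|U'\in\sem g$. For $f;g$, every event of $U$
must also precede every event of $U'$. The stars are described in the same way
with any finite number of parts.

\begin{definition}[Star depth]
For $s,d\in\N\cup\{\infty\}$, let $\bbT(s,d)$ be the set of terms in which
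every branch of the syntax tree has at most $s$ sequential stars and at most
$d$ concurrent stars. The terms in $\bbT(0,1)$ are called \defn{flat}.
\end{definition}

\begin{example}
The term $a;b^\parallel$ is flat. It refines $(a\cup b)^\parallel$, but no
finite unrolling of that term. The term $(a;b^\parallel)^\parallel$ lies in
$\bbT(0,2)$. It describes any number of handlers, each with its own number of
workers.
\end{example}

\begin{proposition}[Sequential star elimination]
\label{prop:unroll}
Given $e\in\bbT(0,\infty)$ and $f\in\bbT(\infty,d)$, one can compute
$f'\in\bbT(0,d)$ such that $\sem e\subseteq\sem f$ if and only if
$\sem e\subseteq\sem{f'}$.
\end{proposition}
\begin{proof}
Let $h\ge1$ bound the total number of events in all occurrences of constants in
$e$. By induction on $e$, every chain in a member of $\cG(e)$ has at most $h$
events. If $x\in\cG(e)$ and $x\sqsubseteq y$, then the same holds for $y$.
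Obtain $f'$ by replacing each subterm $g^;$, innermost first, with the $h$-fold
sequential composition of $\bot\cup g$. Then $\cG(f')\subseteq\cG(f)$. By
induction on $f$, the set $\cG(f')$ contains every $y\in\cG(f)$ whose chains
have at most $h$ events. \qed
\end{proof}

We use the following standard facts. A subset of $\N^n$ is \defn{semilinear} if
it is a finite union of sets $b+\N p_1+\dots+\N p_l$, with \defn{base} $b$ and
\defn{periods} $p_j$. The semilinear sets are effectively the sets definable in
Presburger arithmetic~\cite{GS}. This theory is decidable, and each of its
formulas is effectively equivalent to a Boolean combination of linear
inequalities and congruences. If $L$ is semilinear, then the additive monoid
$L^\ast$ generated by $L$ is effectively semilinear. The solutions in $\N^n$ of
a homogeneous system of integer linear equations form a monoid with a
computable finite set of generators. For this fact, and for rational polyhedra,
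see~\cite{Schrijver}.

We also use well-quasi-orders (wqos). They are closed under subsets, finite
disjoint unions, finite products, and finite multisets ordered by
embedding~\cite{Higman}. A wqo has no infinite strictly increasing chain of
upward-closed subsets. We write $\up B$ for the upward closure of $B$. Finally,
Maclagan's theorem~\cite[Theorem~1.2]{Maclagan} says that among infinitely many
upward-closed subsets of $\N^n$, one is contained in another.

\section{Least fixed point reduction for flat programs}
\label{sec:flat}

In this section we describe the generators of a flat term by vectors of
multiplicities. We then show that membership in a program is a semilinear
condition on these vectors (Proposition~\ref{prop:semilinear}).

\begin{definition}[Template]
A \defn{template} $P$ is a finite partial order of \defn{blocks} $i$, each with
a finite list $\bq_i$ of partial strings. For a vector $v=(v_i)_i$, the partial
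string $P(v)$ is the disjoint union of the $\bq_i^{v_i}$ in which,
additionally, all events of block $i$ precede all events of block $j$ whenever
$i<j$.
\end{definition}

Templates can be composed by $;$ and $\parallel$, by composing their orders of
blocks.

\begin{proposition}[Flat normal form]
\label{prop:normal}
For every flat term $e$, one can compute a template $P$ and a semilinear set
$S$ with $\cG(e)=\{P(v)\mid v\in S\}$.
\end{proposition}
\begin{proof}
For a constant $p$, take one block with list $(p)$ and $S=\{1\}$. For
$g^\parallel$, the set $\cG(g)$ is finite; take one block that lists it, and
allow all vectors. For $;$ and $\parallel$, compose the two templates and take
$S_1\times S_2$. For $\cup$, compose them concurrently and take
$(S_1\times\{0\})\cup(\{0\}\times S_2)$. \qed
\end{proof}

\begin{definition}[Tile]
Given $k\ge1$, a \defn{tile} is a nonempty partial string with at most $k$
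events whose comparability graph is connected. Let $\Theta$ list all tiles. Let
$\mathsf{Split}$ be the set of triples $(v,v',v'')$ such that some set $U$ of
events of $\Theta^v$ induces $\Theta^{v'}$ and its complement induces
$\Theta^{v''}$. Define $\mathsf{Cut}$ in the same way, but require $U$ to be
downward closed in $\Theta^v$.
\end{definition}

Every restriction of $\Theta^v$ has the form $\Theta^{v'}$. Since $U$ can be
chosen independently in each tile, $\mathsf{Split}$ and $\mathsf{Cut}$ are
monoids, generated by their finitely many triples in which $\Theta^v$ is a
single tile. Similarly, $\{(v,w)\mid\Theta^v\sqsubseteq\Theta^w\}$ is generated
by its pairs in which $\Theta^v$ is a single tile, because every tile of
$\Theta^w$ lies within a tile of $\Theta^v$. All three relations are thus
effectively semilinear.

\begin{proposition}[Semilinear membership]
\label{prop:semilinear}
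For every template $P$ and every $f\in\bbT(0,\infty)$, the set
$\Mem(f)\deq\{v\mid P(v)\in\sem f\}$ is effectively semilinear.
\end{proposition}
\begin{proof}
Let $k$ bound the sizes of the partial strings listed in $P$. Each of them is a
concurrent composition of tiles, and semilinear sets are closed under preimages
of linear maps. So we may assume that every block has the list $\Theta$. Every
restriction of $P(v)$ then has the form $P(v')$, where $v'_i$ counts its tiles
within block $i$. We proceed by induction on $f$.

For a constant $p$, the set $\Mem(p)$ is finite and computable because tiles
are nonempty. Also $\Mem(g\cup h)=\Mem(g)\cup\Mem(h)$.

We have $v\in\Mem(g\parallel h)$ if and only if there are $v'\in\Mem(g)$ and
$v''\in\Mem(h)$ with $(v_i,v'_i,v''_i)\in\mathsf{Split}$ for all $i$. For
$g;h$, the first part must precede the second. This adds two conditions:
\begin{itemize}
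\item if $i\ne j$, $v'_i\ne0$ and $v''_j\ne0$, then $i<j$;
\item if $v'_i\neq0$ and $v''_i\ne0$, then
$\Theta^{v_i}=\Theta^{v'_i};\Theta^{v''_i}$.
\end{itemize}
In the last equation, $\Theta^{v_i}$ is connected and hence a single tile. So
only finitely many triples satisfy it, and both conditions are Presburger
definable.

Finally, $v\in\Mem(g^\parallel)$ if and only if there is $w\in\Mem(g)^\ast$
with $\Theta^{v_i}\sqsubseteq\Theta^{w_i}$ for all $i$. Indeed, if $P(v)$
splits into parts $P(w^1),\dots,P(w^n)\in\sem g$, then $w=w^1+\dots+w^n$ is as
required. Conversely, for such a sum $w$ we have
$P(v)\sqsubseteq P(w)\sqsubseteq P(w^1)\parallel\dots\parallel P(w^n)$. \qed
\end{proof}

\begin{theorem}[Flat least fixed point reduction]
\label{thm:flat}
Given a flat term $e$ and an arbitrary term $f$, one can compute a Presburger
sentence that is true if and only if $\sem e\subseteq\sem f$. In particular,
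this refinement problem is decidable.
\end{theorem}
\begin{proof}
Take $f'$ from Proposition~\ref{prop:unroll}, and take $P$ and $S$ from
Proposition~\ref{prop:normal}. The refinement is equivalent to
$S\subseteq\Mem(f')$, so Proposition~\ref{prop:semilinear} applies. \qed
\end{proof}

\section{Least fixed point reduction for nested programs}
\label{sec:nested}

We now allow nested concurrent stars on the left. The following example shows
that counting alone no longer suffices.

\begin{example}
\label{ex:product}
Let $e=(a;b^\parallel)^\parallel;c^\parallel$ and
$f=a^\parallel\parallel b^\parallel\parallel
\bigl(a;(b\parallel(b;c)^\parallel)\bigr)$. Write $\#a$ for the number of
events labelled $a$. A generator of $e$ lies in $\sem f$ if and only if some
$a$ is followed by more than $\#c$ events labelled $b$. The letter counts of
the counterexamples are therefore the solutions of $\#b\le\#a\cdot\#c$. They do
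not form a semilinear set, although $f$ is flat.
\end{example}

Until Theorem~\ref{thm:nested}, fix $e\in\bbT(0,\infty)$ and a flat term $f$.
By Proposition~\ref{prop:normal}, we can compute a tile size $k$ and a template
$R$, all of whose lists are $\Theta$, such that every generator of $f$ has the
form $R(v)$. Every restriction of a generator of $f$ then has this form too.
Let $r\ge1$ be the number of blocks of $R$.

The proof has three parts. First, we show that $f$ can inspect at most $r$ of
the threads created by a concurrent star, and sees only how the others can be
cut into tiles (Proposition~\ref{prop:exceptional}). Second, we summarize the
ways of cutting a thread by a vector of fixed dimension
(Proposition~\ref{prop:presentation}). Third, we use these vectors either to
find a counterexample or to restrict the threads that can occur often in one
(Proposition~\ref{prop:step}).

\begin{definition}[Tiling equivalence]
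The set of \defn{tilings} of $x$ is
$\Til(x)\deq\{v\mid x\sqsubseteq\Theta^v\}$. We write $x\approx y$ if
$\Til(x)=\Til(y)$.
\end{definition}

The set $\Til(x)$ is finite, and it is nonempty because letters are tiles.
Moreover,
\begin{align}
\Til(x\parallel y)&=\Til(x)+\Til(y),\label{eq:par}\\
\Til(x;y)&=\{v\mid\exists v'\in\Til(x),\,v''\in\Til(y)\colon
(v,v',v'')\in\mathsf{Cut}\}.\label{eq:seq}
\end{align}
Equation~\eqref{eq:par} holds because tiles are connected. For~\eqref{eq:seq},
if $x;y\sqsubseteq\Theta^v$, then $E_x$ is downward closed in $\Theta^v$, and
we restrict to $E_x$ and $E_y$. Conversely, $(v,v',v'')\in\mathsf{Cut}$ implies
$\Theta^{v'};\Theta^{v''}\sqsubseteq\Theta^v$. It follows that $\approx$ is a
congruence for both compositions.

\begin{proposition}[Few inspected threads]
\label{prop:exceptional}
If $K[x_1\parallel\dots\parallel x_n]\in\sem f$, then there is
$J\subseteq\{1,\dots,n\}$ with $|J|\le r$ and the following property. Let $x_J$
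and $x_{\bar J}$ be the concurrent compositions of the $x_j$ with $j\in J$ and
$j\notin J$, respectively. Then $K[x_J\parallel x']\in\sem f$ for every
$x'\approx x_{\bar J}$.
\end{proposition}
\begin{proof}
Let $K[x_1\parallel\dots\parallel x_n]\sqsubseteq y$, where
$y=R(v)\in\cG(f)$. If blocks $i<i'$ of $y$ contain events of $x_j$ and
$x_{j'}$, respectively, then these events are ordered, and so $j=j'$.

Let $J$ be the set of $j$ such that $x_j$ meets two blocks $i<i'$. By the
observation above, such a block $i$ meets no $x_{j'}$ with $j'\ne j$. Hence
$|J|\le r$. By the same observation, the blocks that meet
$U\deq E_{x_{\bar J}}$ are pairwise incomparable. Therefore $y|U=\Theta^w$ for
some $w\in\Til(x_{\bar J})=\Til(x')$. Monotonicity and
Proposition~\ref{prop:local} give
$K[x_J\parallel x']\sqsubseteq K[x_J\parallel (y|U)]\sqsubseteq y$. \qed
\end{proof}

The inspected threads can be arbitrarily large. The next proposition shows that
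the resulting inequalities on the other threads nevertheless have only finitely
many slopes.

\begin{proposition}[Uniform slopes]
\label{prop:slopes}
Given a context $K$ and lists $\bq_1,\dots,\bq_m$, one can compute a finite set
$\Lambda$ of integer linear forms in $z=(z_1,\dots,z_m)$ with the following
property. For all partial strings $x_1,\dots,x_m$, the condition
$K[x_i\parallel\bq_i^{z_i}]_i\in\sem f$ on non-negative $z$ is effectively
equivalent to a Boolean combination of congruences and inequalities
$\lambda(z)\le a$ with $\lambda\in\Lambda$ and $a\in\mathbb Z$.
\end{proposition}
\begin{proof}
The map $(w,z)\mapsto K[R(w_i)\parallel\bq_i^{z_i}]_i$ is given by a template
in which the multiplicities of the constants of $K$ are fixed to one. By
Proposition~\ref{prop:semilinear}, the pairs $(w,z)$ that are mapped into
$\sem f$ are defined by a quantifier-free formula $H(w,z)$. Let $\Lambda$
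consist of the $z$-parts of the inequalities in $H$.

Apply Proposition~\ref{prop:local} to each $x_i$ in turn. Together with
monotonicity, it shows that $K[x_i\parallel\bq_i^{z_i}]_i\in\sem f$ if and only
if $H(w,z)$ holds for some $w$ with $x_i\sqsubseteq R(w_i)$ for all $i$. There
are finitely many such $w$, and they can be listed. \qed
\end{proof}

We turn to the second part. Our aim is to replace a thread, up to $\approx$, by
a concurrent composition of partial strings from a fixed finite list.

\begin{example}
Let $k=2$ and $n\ge1$. A handler $a$ that is followed by $n$ concurrent workers
$b$ can share a tile with at most one of them. It is thus equivalent to the
concurrent composition of $a;b$ and $n-1$ copies of $b$.
\end{example}

The difficult operator is sequential composition. The finiteness argument in
the next proof is Maclagan's argument for atomic
fibers~\cite[Section~3]{Maclagan}.

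\begin{proposition}[Atomic decomposition]
\label{prop:atomic}
Let $\bq_1$ and $\bq_2$ be lists of total length $n$. For $b=(b',b'')\in\N^n$,
let $W(b)\deq\bq_1^{b'};\bq_2^{b''}$. One can compute $b_1,\dots,b_m\in\N^n$
such that the following holds for $\bw\deq(W(b_1),\dots,W(b_m))$ and
$\beta(c)\deq\sum_jc_jb_j$:
\begin{enumerate}
\item $W(\beta(c))\sqsubseteq\bw^c$ for all $c\in\N^m$;
\item $\Omega\deq\{c\in\N^m\mid W(\beta(c))\approx\bw^c\}$ is effectively
semilinear;
\item $\beta(\Omega)=\N^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
The exchange law gives $W(a+b)\sqsubseteq W(a)\parallel W(b)$, so the first
claim holds for any choice of the $b_j$.

Let $M\deq\{(b,v)\mid v\in\Til(W(b))\}$. By~\eqref{eq:par} and~\eqref{eq:seq},
$M$ is a linear image of the set of non-negative integer solutions of a
homogeneous linear system. The unknowns count how often each tiling of each
listed partial string is used, and how often each generator of $\mathsf{Cut}$
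is used. So $M$ is a monoid with computable generators
$(\rho_1,\nu_1),\dots,(\rho_l,\nu_l)$. Put
$F(b)\deq\{\xi\in\N^l\mid\sum_i\xi_i\rho_i=b\}$. Then
$\Til(W(b))=\{\sum_i\xi_i\nu_i\mid\xi\in F(b)\}$, and in particular
$F(b)\ne\emptyset$.

Call $b\ne0$ \emph{atomic} if it is not a sum of nonzero vectors
$a,a'\in\N^n$ with $W(b)\approx W(a)\parallel W(a')$. Suppose that infinitely
many vectors are atomic. By Maclagan's theorem, there are distinct atomic $a$
and $b$ with $\up F(b)\subseteq\up F(a)$. Every $\xi\in F(b)$ is then a sum
$\xi'+\xi''$ with $\xi'\in F(a)$ and $\xi''\in\N^l$. Hence $b-a$ is a nonzero
vector in $\N^n$, and $\xi''\in F(b-a)$. This shows that
\[
\Til(W(b))\subseteq\Til(W(a))+\Til(W(b-a)).
\]
The reverse inclusion holds because $M$ is a monoid. So $b$ is not atomic, a
contradiction.

The set of atomic vectors is thus finite. It is Presburger definable from $M$,
so we can compute its members $b_1,\dots,b_m$. The third claim follows by
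induction on the sum of the entries of a vector in $\N^n$. The second holds
because $M$ is effectively semilinear and, by~\eqref{eq:par}, so is
$\{(c,v)\mid v\in\Til(\bw^c)\}$. \qed
\end{proof}

Besides summarizing threads by vectors, we need to compare them, so that a
large thread can take the place of a small one that $f$ inspects.

\begin{definition}[Presentation]
A \defn{presentation} of a term $g$ consists of a decidable set $D$ of
\defn{derivations} with a decidable wqo $\le$, a computable surjection
$t\mapsto\hat t$ from $D$ onto $\cG(g)$, a list $\bq$ of $n$ partial strings,
and a computable map $\gamma\colon D\to\N^n$, such that:
\begin{description}
\item[(P1)] $\hat t\sqsubseteq\bq^{\gamma(t)}$ and
$\hat t\approx\bq^{\gamma(t)}$ for all $t\in D$;
\item[(P2)] if $t\le u$, then $\gamma(t)\le\gamma(u)$ and
$\hat u\sqsubseteq\hat t\parallel\bq^{\gamma(u)-\gamma(t)}$;
\item[(P3)] $\gamma(X)$ is effectively semilinear for every \defn{basic} set
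$X\subseteq D$, i.e.\ every finite Boolean combination of sets $\up t$.
\end{description}
\end{definition}

For a finite multiset $\tau$ over $D$, let $\hat\tau$ be the concurrent
composition of the $\hat t$, and let $\gamma(\tau)$ be the sum of the
$\gamma(t)$, for $t$ in $\tau$. Write $\sigma\le\tau$ if the elements of
$\sigma$ can be matched injectively with larger or equal elements of $\tau$.
Then \emph{(P1) and (P2) also hold for multisets}. For (P1), use monotonicity
and congruence. For (P2), apply (P2) to the matched elements of $\tau$ and (P1)
to the others.

\begin{proposition}[Presentation existence]
\label{prop:presentation}
One can compute a presentation of every term in $\bbT(0,\infty)$.
\end{proposition}
\begin{proof}
We use induction on the term, and index the data for its immediate subterms by
$1$ and $2$. In each case, the order is a wqo by the closure properties
recalled in Section~\ref{sec:theory}.

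\emph{Constants and unions.} For a constant $p$, take one derivation $t$ with
$\hat t=p$, $\bq=(p)$ and $\gamma(t)=1$. For a union, take the disjoint union
of $D_1$ and $D_2$, concatenate the lists, and pad the vectors with zeros.

\emph{Concurrent composition.} Take $D_1\times D_2$ with the product order and
concatenate the lists. For $t=(t_1,t_2)$, put
$\hat t=\hat t_1\parallel\hat t_2$ and
$\gamma(t)=(\gamma_1(t_1),\gamma_2(t_2))$. Properties (P1) and (P2) hold
componentwise. Property (P3) holds because a basic set is a finite union of
products of basic sets.

\emph{Concurrent star.} Take the finite multisets over $D_1$, with the list
$\bq_1$. Only (P3) remains to be shown. Let $X$ be a Boolean combination of
sets $\up\sigma_j$, where each $\sigma_j$ has at most $h$ elements. The sets
$\up t$, for $t$ occurring in some $\sigma_j$, partition $D_1$ into basic cells
$X_1,\dots,X_l$. Let $h_i$ be the number of elements of $\tau$ in $X_i$,
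truncated at $h$. Whether $\sigma_j\le\tau$ can be decided from
$(h_1,\dots,h_l)$ alone. Hence $\gamma(X)$ is a computable finite union of sets
$S_1+\dots+S_l$, where $S_i$ is the $h_i$-fold sum of $\gamma_1(X_i)$, with
$\gamma_1(X_i)^\ast$ added if $h_i=h$. These sets are semilinear.

\emph{Sequential composition.} Apply Proposition~\ref{prop:atomic} to $\bq_1$
and $\bq_2$. Take the list $\bw$ and the set
\[
D\deq\{(t_1,t_2,c)\in D_1\times D_2\times\Omega\mid
\beta(c)=(\gamma_1(t_1),\gamma_2(t_2))\}
\]
with the product order. For $t=(t_1,t_2,c)$, put $\hat t=\hat t_1;\hat t_2$ and
$\gamma(t)=c$. Every pair $(t_1,t_2)$ occurs because $\beta$ maps $\Omega$ onto
all vectors. We have $\hat t\sqsubseteq W(\beta(c))\sqsubseteq\bw^c$, and both
steps also hold for $\approx$. This proves (P1).

For (P2), let $t\le u=(u_1,u_2,c')$ and put
$\delta_i=\gamma_i(u_i)-\gamma_i(t_i)$. Then
$(\delta_1,\delta_2)=\beta(c'-c)$. The induction hypothesis, the exchange law
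and Proposition~\ref{prop:atomic} give, in this order,
\[
\hat u\sqsubseteq
(\hat t_1\parallel\bq_1^{\delta_1});(\hat t_2\parallel\bq_2^{\delta_2})
\sqsubseteq\hat t\parallel W(\delta_1,\delta_2)
\sqsubseteq\hat t\parallel\bw^{c'-c}.
\]
For (P3), a basic set is a finite union of sets $D\cap(X_1\times X_2\times S)$
with $X_1,X_2$ basic and $S$ semilinear. The image of such a set under $\gamma$
is $\{c\in\Omega\cap S\mid\beta(c)\in\gamma_1(X_1)\times\gamma_2(X_2)\}$, which
is effectively semilinear. \qed
\end{proof}

The third part needs a way to realize vectors with threads from a fixed finite
sample.

\begin{definition}[Interior vector]
\label{def:interior}
Let $L\subseteq\N^n$ be a semilinear set, given by bases and periods. Let
$C\subseteq\Q^n$ be the cone of non-negative rational combinations of all these
bases and periods. Compute a finite set $\Phi$ of integer linear forms with
\[
C=\{z\in\operatorname{span}L\mid\varphi(z)\ge0\text{ for all }\varphi\in\Phi\},
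\]
and discard the forms that vanish on all of $L$. A vector $\delta\in C$ is
\defn{interior} if $\varphi(\delta)>0$ for all $\varphi\in\Phi$.
\end{definition}

\begin{proposition}[Interior pumping]
\label{prop:pump}
For every interior integer vector $\delta$, one can compute a finite set
$L_\delta\subseteq L$ with the following property. For all $z\in L^\ast$ and
integers $M\ge1$, there is a positive multiple $j$ of $M$ with
$z+j\delta\in L_\delta^\ast$.
\end{proposition}
\begin{proof}
The vector $\delta$ stays in $C$ when we subtract a small positive multiple of
the sum of all bases and periods. So $\delta$ is a sum, over the linear sets
that make up $L$, of vectors $\alpha b+\sum_p\alpha_pp$. Here $b$ is the base,
$p$ ranges over its periods, and all coefficients are positive rationals. Such
a vector equals
\[
\Bigl(\alpha-\sum_p\bigl(\eta+\tfrac{\alpha_p-\eta}{l}\bigr)\Bigr)b
+\sum_p\eta\,(b+p)+\sum_p\tfrac{\alpha_p-\eta}{l}\,(b+lp).
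\]
All coefficients here are positive for a small rational $\eta>0$ and a large
integer $l$. Let $L_\delta$ consist of all these vectors $b$, $b+p$ and $b+lp$.
Then $\delta$ is a rational combination of $L_\delta$ in which every
coefficient is positive, and every $z\in L^\ast$ is an integer combination of
$L_\delta$. It suffices to take for $j$ a large common multiple of $M$ and the
denominators. \qed
\end{proof}

We now define the objects on which the decision procedure works. Fix a
presentation of every subterm of $e$.

\begin{definition}[Configuration]
A \defn{slot} is a triple $(g,B,V)$, where $g$ is a subterm of $e$, $B$ is a
finite set of derivations of $g$, and $V$ is a subspace of the rational vector
space in which the map $\gamma$ of $g$ takes values. A derivation $t$ of $g$ is
\defn{admissible} if $t\notin\up B$ and $\gamma(t)\in V$. The slot is
\defn{unrestricted} if $B=\emptyset$ and $V$ is the whole space.

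A \defn{configuration} is a context $K$ with a slot $(g_i,B_i,V_i)$ for each
hole $i$, such that $\cG(K[g_i^\parallel]_i)\subseteq\cG(e)$. Its
\defn{instances} are the partial strings $K[\hat\tau_i]_i$, where each $\tau_i$
is a finite multiset of derivations admissible for slot $i$.
\end{definition}

A slot $(g',B',V')$ is \defn{smaller} than $(g,B,V)$ in two cases: if $g'$ is a
proper subterm of $g$; or if $g'=g$, $\up B'\supseteq\up B$ and
$V'\subseteq V$, with at least one inclusion strict. This order is well founded
because derivations form a wqo and $V$ has finite dimension.

\begin{proposition}[Reduction step]
\label{prop:step}
There is an algorithm that, given a configuration, either reports correctly
that one of its instances is a counterexample, or returns finitely many
configurations such that:
\begin{enumerate}
\item every counterexample that is an instance of the given configuration is an
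instance of a returned one;
\item the slots of each returned configuration arise from the given slots by
replacing one of them with finitely many smaller slots.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $A_i$ be the set of derivations admissible for slot $i$, and let $\bq_i$ be
the list in the presentation of $g_i$. Let $A$ be the disjoint union of the
$A_i$. A finite multiset $\tau$ over $A$ has parts $\tau_i$ over $A_i$, and so
determines an instance. We give the slots disjoint sets of coordinates and pad
vectors with zeros, so that $\gamma(\tau)=(\gamma(\tau_i))_i\in\N^n$. By (P3),
the sets $\gamma(A_i)$ and $L\deq\gamma(A)$ are effectively semilinear. Take
$C$ and $\Phi$ for $L$ as in Definition~\ref{def:interior}. Take $\Lambda$ for
$K$ and the $\bq_i$ from Proposition~\ref{prop:slopes}, and add all coordinate
forms to it.

\emph{Choosing a sample.} For a sign vector
$\varepsilon\colon\Lambda\to\{-,0,+\}$, let $C_\varepsilon$ be the cone of
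those $\delta\in C$ that satisfy $\lambda(\delta)\le0$, $\lambda(\delta)=0$ or
$\lambda(\delta)\ge0$, according to $\varepsilon(\lambda)$, for every
$\lambda\in\Lambda$. Call $\varepsilon$ \emph{free} if $C_\varepsilon$ contains
an interior vector. Linear programming decides this and yields an interior
integer vector $\delta_\varepsilon\in C_\varepsilon$ for each free
$\varepsilon$. By enumerating $A$, find a finite set $A^0\subseteq A$ such that
$\gamma(A^0)$ contains the set $L_{\delta_\varepsilon}$ of
Proposition~\ref{prop:pump} for every free $\varepsilon$.

\emph{The test.} Let $Z$ be the set of $z\in\N^n$ for which there is a multiset
$\sigma$ over $A^0$ with
\begin{equation}
\label{eq:Z}
|\sigma_i|\le r\text{ for all }i,\qquad\gamma(\sigma)\le z,\qquad
K\bigl[\hat\sigma_i\parallel\bq_i^{z_i-\gamma(\sigma_i)}\bigr]_i\in\sem f.
\end{equation}
There are finitely many candidates for $\sigma$, and translating $z$ changes
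only the constants in a formula. By Proposition~\ref{prop:slopes}, we can
therefore compute integers $a_0,M\ge1$ and a definition of $Z$ as a Boolean
combination of congruences modulo $M$ and inequalities $\lambda(z)\le a$ with
$\lambda\in\Lambda$ and $|a|<a_0$. Note that $a_0$ and $M$ depend on $A^0$,
whereas $\Lambda$ does not. Define the sign vector $\varepsilon_z$ of $z$ by
letting $\varepsilon_z(\lambda)$ be $-$ if $\lambda(z)\le-a_0$, $+$ if
$\lambda(z)\ge a_0$, and $0$ otherwise.

Suppose that $\varepsilon$ is not free. Then some $\varphi\in\Phi$ vanishes on
$C_\varepsilon$. Otherwise we could choose for each $\varphi$ a vector in
$C_\varepsilon$ on which it is positive, and their sum would be interior.
Consider the polyhedron of those $z\in C$ that satisfy $\lambda(z)\le-a_0$,
$|\lambda(z)|\le a_0$ or $\lambda(z)\ge a_0$, according to
$\varepsilon(\lambda)$, for every $\lambda$. It is empty or has recession cone
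$C_\varepsilon$, so $\varphi$ has a computable upper bound on it. Let $N\ge r$
be an integer that exceeds these bounds for all $\varepsilon$ that are not
free. Call $z\in L^\ast$ \emph{deep} if $\varphi(z)>N$ for all
$\varphi\in\Phi$. By construction, $\varepsilon_z$ is free for every deep $z$.
The algorithm tests the Presburger sentence
\begin{equation}
\label{eq:test}
\text{there is a deep vector }z\in L^\ast\text{ with }z\notin Z.
\end{equation}

\emph{Case 1: \eqref{eq:test} holds.} Take such a $z$ and put
$\delta=\delta_{\varepsilon_z}$. By Proposition~\ref{prop:pump}, there are a
positive multiple $j$ of $M$ and a multiset $\tau$ over $A^0$ with
$\gamma(\tau)=z+j\delta$. Adding $j\delta$ to $z$ preserves the truth value of
each congruence modulo $M$. It also preserves that of each inequality in the
definition of $Z$, because $\delta\in C_{\varepsilon_z}$. Hence
$\gamma(\tau)\notin Z$.

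Suppose that $K[\hat\tau_i]_i\in\sem f$. Apply
Proposition~\ref{prop:exceptional} to each hole in turn. In hole $i$ it selects
a sub-multiset $\sigma_i$ of $\tau_i$ with at most $r$ elements. By (P1), it
lets us replace the remaining threads with
$\bq_i^{\gamma(\tau_i)-\gamma(\sigma_i)}$. Since $\sigma$ is a multiset over
$A^0$, this gives $\gamma(\tau)\in Z$, a contradiction. So $K[\hat\tau_i]_i$ is
a counterexample, and the algorithm reports that one exists.

\emph{Case 2: \eqref{eq:test} fails.} Let $\tau$ be any multiset over $A$ whose
instance is a counterexample, and put $z=\gamma(\tau)$. We claim that one of
the following holds:
\begin{itemize}
\item[(a)] $\varphi(z)\le N$ for some $\varphi\in\Phi$;
\item[(b)] for some $i$ and $t\in A^0\cap A_i$, fewer than $r$ elements of
$\tau_i$, counted with multiplicity, lie in $\up t$.
\end{itemize}
If (a) fails, then $z$ is deep. So $z\in Z$, and some $\sigma$
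satisfies~\eqref{eq:Z}. If (b) fails too, then each of the at most $r$ elements
of $\sigma_i$ lies below at least $r$ elements of $\tau_i$. Matching them
greedily shows that $\sigma_i\le\tau_i$. Now (P2) for multisets gives
$\hat\tau_i\sqsubseteq\hat\sigma_i\parallel\bq_i^{z_i-\gamma(\sigma_i)}$ for
all $i$. By~\eqref{eq:Z}, the instance lies in $\sem f$. This contradiction
proves the claim.

Each of the finitely many alternatives in (a) and (b) determines a way to
shrink one slot, independently of $\tau$. For $\varphi\in\Phi$, choose $i$ such
that $\varphi$ does not vanish on all of $\gamma(A_i)$, and replace $V_i$ with
$V_i\cap\ker\varphi$. For $t\in A^0\cap A_i$, add $t$ to $B_i$. In both cases
the slot becomes smaller. If the corresponding alternative holds for $\tau$,
then at most $N$ elements of $\tau_i$ cease to be admissible. For (a), this is
because $\varphi$ takes non-negative integer values on $L$. For (b), it is
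because $r\le N$.

It remains to make room for these elements. Their concurrent composition is a
generator of the $N$-fold concurrent composition $g'$ of $\bot\cup g_i$.
Distribute $;$ and $\parallel$ over the unions in $g'$ that are not under a
star. This writes $\cG(g')$ as a finite union of sets
$\cG(K'[h_j^\parallel]_j)$, where $K'$ is a context and the $h_j$ are proper
subterms of $g_i$. For each alternative and each member of this union, return
the following configuration. Replace hole $i$ of $K$ by its concurrent
composition with $K'$, give hole $i$ the shrunken slot, and give the holes of
$K'$ unrestricted slots for the $h_j$. This is a configuration because
$\cG(g_i^\parallel\parallel g')=\cG(g_i^\parallel)$. The first required
property follows from the claim, and the second holds by construction. \qed
\end{proof}

\begin{theorem}[Nested least fixed point reduction]
\label{thm:nested}
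Given $e\in\bbT(0,\infty)$ and $f\in\bbT(\infty,1)$, it is decidable whether
$\sem e\subseteq\sem f$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:unroll}, we may assume that $f$ is flat. Distributing
over the unions in $e$ that are not under a star yields finitely many
configurations with unrestricted slots, whose instances together form $\cG(e)$.
Apply Proposition~\ref{prop:step} to them, and repeatedly to all returned
configurations. This builds a finitely branching forest. Along each branch, the
multiset of slots decreases in the multiset extension of a well-founded order,
and this extension is well founded~\cite{DM}. By K\"onig's lemma, the forest is
finite.

If some step reports a counterexample, then the refinement fails. Otherwise it
holds, because a counterexample would be an instance of every configuration
along an infinite branch. \qed
\end{proof}

\begin{corollary}
\label{cor:HK}
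Let $\cX=\sem e$, $\cY=\sem f$ and ${\Join}\in\{;,\parallel\}$. Then
$\cX^{\Join}\subseteq\cY^{\Join}$ is decidable for flat $e$ and arbitrary $f$.
It is also decidable for $e\in\bbT(0,\infty)$ and $f\in\bbT(\infty,0)$.
\end{corollary}
\begin{proof}
For all programs, $\cX^{\Join}\subseteq\cY^{\Join}$ is equivalent to
$\cX\subseteq\cY^{\Join}$~\cite[Proposition~5]{HK}. Apply
Theorem~\ref{thm:flat} or Theorem~\ref{thm:nested} to $e$ and $f^{\Join}$. \qed
\end{proof}

Each of the two cases includes all pairs of elementary programs.

\section{Limits of decidability}
\label{sec:limits}

We now settle the remaining entries of Table~\ref{table}. For terms built from
letters without concurrent stars, the first proposition is due to Brunet, Pous
and Struth~\cite{BPS}. To cover arbitrary constants, we include a proof by the
standard method of interpreting monadic second-order logic (MSO) in trees.

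\begin{proposition}[No concurrent star on the right]
\label{prop:mso}
Given any term $e$ and $f\in\bbT(\infty,0)$, it is decidable whether
$\sem e\subseteq\sem f$.
\end{proposition}
\begin{proof}
By induction on $f$, we construct an MSO formula $\psi_f(X)$ over labelled
partial orders $x$ which says that $x|X\in\sem f$. Constants are first-order
definable. The operators $\cup$, $;$ and $\parallel$ are handled by disjunction
and by splitting $X$.

For $g^;$, call $U\subseteq X$ a \emph{prefix} if all events of $U$ precede all
events of $X\setminus U$. Then $x|X\in\sem{g^;}$ if and only if there are
prefixes $\emptyset=U_0\subsetneq\dots\subsetneq U_n=X$ with
$\psi_g(U_j\setminus U_{j-1})$ for all $j\ge1$. Prefixes are totally ordered by
inclusion, so every nonempty prefix is the least prefix containing some event.
If we represent prefixes by such events, the condition becomes reachability
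along an MSO-definable relation on events. This is MSO definable.

The members of $\cG(e)$ are the values of a regular set of finite trees, with
$;$ and $\parallel$ at inner nodes and constants at leaves. Attach one node for
each event below each leaf. The order of two events is then definable by
inspecting their least common ancestor. So the existence of a counterexample is
an MSO satisfiability problem over finite trees, which is decidable~\cite{TW}.
\qed
\end{proof}

Next we show that one sequential star in $\cX$ makes
$\cX^\parallel\subseteq\cY^\parallel$ undecidable, even if $\cY$ is elementary.
This is a variant of the known results on iterated
shuffle~\cite{Iwama,Hirshfeld}. The first paragraph of the proof is a classical
argument about one-counter automata, cf.~\cite{Ibarra}. We write $;$ on strings
as juxtaposition and read a finite set of strings as their union.

\begin{proposition}[One loop]
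\label{prop:loop}
Given strings $u,v$ and finite nonempty sets of strings $Z,Y$, it is
undecidable whether $\sem{u;Z^;;v}\subseteq\sem{Y^\parallel}$.
\end{proposition}
\begin{proof}
Take a two-counter machine whose transitions increment a counter, decrement a
positive counter, or test a counter for zero. Halting from zero counters is
undecidable~\cite{Minsky}. Let $\Sigma$ be the set of transitions. A string
over $\Sigma$ fails to be a halting computation if and only if it has one of
three faults:
\begin{itemize}
\item it is not a path from the initial to the final control state;
\item some decrement is preceded by equally many increments and decrements of
its counter;
\item some zero test is preceded by more increments than decrements of its
counter.
\end{itemize}
We build a nondeterministic finite automaton with transition weights in
$\{-1,0,1\}$ that has an accepting run of total weight zero exactly on the
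faulty strings. The first fault is a regular property. For the second, the
automaton guesses the counter and the position, and gives weights $1$ and $-1$
to the earlier increments and decrements of that counter. For the third it does
the same, except that it gives weight $0$ to a nonempty set of those
increments. All other weights are $0$.

Introduce letters $q$ and $q'$ for each state $q$ of this automaton. Let the
strings $\pi$ and $\pi'$ list the unprimed and the primed letters, and let
$\pi_q$ and $\pi'_q$ be these strings without $q$ and $q'$, respectively. With
further letters $\triangleright,\triangleleft,\langle,\rangle,[,],\oplus,\ominus$,
put
\[
u={\triangleright}\,[\,\pi'\,\rangle,\qquad
z_a=\langle\,\pi\,]\,a\,{\oplus}\,{\ominus}\,[\,\pi'\,\rangle,\qquad
v=\langle\,\pi\,]\,{\triangleleft},
\]
and $Z=\{z_a\mid a\in\Sigma\}$. Let $Y$ consist of the following strings:
\begin{enumerate}
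\item ${\triangleright}\,q'\,\rangle$ for each initial state $q$,
$\langle\,q\,{\triangleleft}$ for each accepting state $q$, and
$\langle\,p\,a\,\omega\,q'\,\rangle$ for each transition from $p$ to $q$ on
$a$, where $\omega$ is $\ominus$, ${\oplus}{\ominus}$ or $\oplus$ for weight
$1$, $0$ or $-1$, respectively;
\item $[\,\pi'_q\,\pi_q\,]$ for each state $q$;
\item ${\oplus}{\ominus}$ and ${\ominus}{\oplus}$.
\end{enumerate}
The string $x=u\,z_{a_1}\cdots z_{a_n}v$ lies in $\sem{Y^\parallel}$ if and
only if it can be partitioned into subsequences from $Y$.

Consider such a partition. In $x$, the opening letters $\triangleright,\langle$
alternate with the closing letters $\rangle,\triangleleft$. The subsequences of
the first kind match each opening letter with a later closing letter,
bijectively, and hence with the next one. So each of the $n+2$ factors of $x$
contains exactly one such subsequence. These select an initial state, a
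transition on each $a_j$, and an accepting state. For the same reason, each
subsequence of the second kind runs from a letter $[$ to the next letter $]$.
Among the state letters in between, it leaves exactly $q'$ and $q$ for one
state $q$. The selected states and transitions therefore form an accepting run
on $a_1\cdots a_n$. What remains is one $\oplus$ for each transition of weight
$1$ and one $\ominus$ for each transition of weight $-1$. These letters are
paired by subsequences of the third kind, so the run has weight zero.

Conversely, every accepting run of weight zero yields such a partition. The
refinement thus holds if and only if the machine does not halt. \qed
\end{proof}

Finally, nested stars on the right can turn the inequality of
Example~\ref{ex:product} into an equation. We exploit this through Hilbert's
tenth problem, as Rabin and Hack did for vector addition systems~\cite{Hack}.

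\begin{proposition}[Nesting on both sides]
\label{prop:hilbert}
Given $e,f\in\bbT(0,2)$, it is undecidable whether $\sem e\subseteq\sem f$.
\end{proposition}
\begin{proof}
It is undecidable whether a finite system of equations of the forms $n_i=1$,
$n_i+n_j=n_l$ and $n_in_j=n_l$ has a solution in $\N$~\cite{Matiyasevich}. Let
the unknowns be $n_1,\dots,n_h$, and number the product equations
$\mu=1,\dots,m$, where we may assume $m\ge1$. Using letters $a_\mu$, $b_\mu$
and $c_i$, put
\[
e\deq\bigl((a_1;b_1^\parallel)^\parallel\parallel\dots\parallel
(a_m;b_m^\parallel)^\parallel\bigr);
\bigl(c_1^\parallel\parallel\dots\parallel c_h^\parallel\bigr).
\]
Read $\#c_i$ as the value of $n_i$. Consider the following linear conditions on
letter counts: the linear equations of the system, and $\#a_\mu=\#c_i$ and
$\#b_\mu=\#c_l$ for each product equation $\mu$ of the form $n_in_j=n_l$. The
count vectors that violate some condition form a nonempty semilinear set. The
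antichains with these counts are the generators of a flat term $f_0$, namely a
union of terms $p_0\parallel p_1^\parallel\parallel\dots\parallel
p_t^\parallel$ with antichains $p_0,\dots,p_t$. Every partial string refines
the antichain with the same letter counts. So $x\in\sem{f_0}$ if and only if
$x$ violates a linear condition.

For a product equation $\mu$ of the form $n_in_j=n_l$, abbreviate $a_\mu$,
$b_\mu$ and $c_j$ by $a$, $b$ and $c$. Let $o$ be the union of $\bot$ and all
other letters, and put
\begin{gather*}
g_>\deq a;\bigl((b;c)^\parallel\parallel b\parallel b^\parallel\bigr),\qquad
g_<\deq\bigl(a;(b;c)^\parallel\bigr)\parallel c\parallel c^\parallel,\\
f_\mu\deq o^\parallel\parallel(a;b^\parallel)^\parallel\parallel(g_>\cup g_<).
\end{gather*}
We claim that $x\in\cG(e)$ lies in $\sem{f_\mu}$ if and only if, for some
$a$-event, the number of $b$-events after it differs from $\#c$. Let
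$x\sqsubseteq y\in\cG(f_\mu)$. In both $x$ and $y$, each $b$-event has exactly
one $a$-event before it. Since ${\preceq_y}\subseteq{\preceq_x}$, it is the
same one. So the $a$-event that comes from $g_>$ or $g_<$ is followed in $x$ by
more or by fewer than $\#c$ events labelled $b$, respectively. Conversely,
given such an $a$-event, pair as many of its $b$-events as possible with
$c$-events. In $x$, all $c$-events follow all $a$- and $b$-events. So this
$a$-event, its $b$-events and all $c$-events induce a member of $\sem{g_>}$ or
$\sem{g_<}$. The first two factors of $f_\mu$ cover the other events.

Let $f\deq f_0\cup f_1\cup\dots\cup f_m$. A counterexample satisfies the linear
conditions, and by the claim it satisfies $\#b_\mu=\#a_\mu\cdot\#c_j$ for each
product equation. It therefore yields a solution. Conversely, a solution yields
a counterexample: take $n_i$ events $c_i$ for each unknown and, for each
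product equation $\mu$ of the form $n_in_j=n_l$, take $n_i$ events $a_\mu$ with
$n_j$ events $b_\mu$ after each. \qed
\end{proof}

\begin{theorem}[Classification by star depth]
\label{thm:classification}
Let $s,d,s',d'\in\N\cup\{\infty\}$. The problem whether
$\sem e\subseteq\sem f$, for $e\in\bbT(s,d)$ and $f\in\bbT(s',d')$ over an
alphabet given in the input, is decidable if and only if
\[
d'=0\qquad\text{or}\qquad\bigl(s=0\text{ and }\min(d,d')\le1\bigr).
\]
\end{theorem}
\begin{proof}
If the condition holds, then Proposition~\ref{prop:mso},
Theorem~\ref{thm:flat} or Theorem~\ref{thm:nested} applies. If it fails, then
either $s\ge1$ and $d'\ge1$, or $d\ge2$ and $d'\ge2$. These cases are
undecidable by Propositions~\ref{prop:loop} and~\ref{prop:hilbert},
respectively. \qed
\end{proof}

\section{Concluding remarks}

We have extended the decidability result of Horn and Kroening from elementary
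programs to programs with unbounded and nested thread creation. Refinement is
decidable when the left-hand term has no sequential star and one of the two
terms has no nested concurrent stars. Together with the case of no concurrent
star on the right, this accounts for all decidable fragments that are defined
by star depth.

Our procedure for nested programs terminates by a well-quasi-ordering argument,
and we have proved no bound on its running time. Its complexity is a natural
next question. It would also be interesting to know whether the two reductions
survive the restriction to the SC-relaxed programs of~\cite{HK}, since this
would make them applicable to weak memory concurrency.

\end{document}
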